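\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\mis}{\mathsf{cal}}
\newcommand{\clip}{\mathsf{clip}}

\title{Solving Invariant Risk Minimization by Risk Minimization,\\ with the Optimal Number of Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Invariant risk minimization (IRM) seeks a predictor that generalizes to new environments by solving a bi-level problem. Ahuja et al.\ proposed to replace this problem by a game whose moves are ordinary risk minimizations. Whether such a game can be solved, and whether its solution generalizes for nonlinear models, was left open. We answer both questions for an arbitrary class of $2^d$ predictors accessed through a risk minimization oracle. We give a zero-sum game that, after polynomially many oracle calls, yields a nearly invariant randomized predictor that is nearly as accurate as the best invariant predictor in the class. Given $O(d/\epsilon)$ random environments in a quantitative form of general position, it returns a member of the class within squared error $\epsilon$ of the causal predictor. This number is optimal in a strong sense. On some problems in general position, two environments identify the causal predictor, yet every algorithm needs either $\Omega(d/\epsilon)$ environments or $2^{\Omega(d)}$ oracle calls. We also show that the original ensemble game is PPAD-hard, and that the linear generalization theorem of IRM has no efficient algorithm unless $\mathrm{NP}=\mathrm{RP}$.
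\end{abstract}

\section{Introduction}

A network trained to detect pneumonia can learn to recognize the hospital that took the X-ray, and then lose accuracy at the next hospital \cite{zech}. Risk minimization gives it no reason to behave otherwise, since the shortcut lowers the training loss.

IRM \cite{arjovsky} uses several training environments to expose such shortcuts. It asks for the most accurate representation on which one classifier is optimal in every environment. To avoid the resulting bi-level problem, Ahuja, Shanmugam, Varshney and Dhurandhar \cite{ahuja} introduced an ensemble game whose Nash equilibria are the invariant predictors. Each move in their game is a standard training problem. However, the dynamics have no convergence guarantee and oscillate in experiments, and the generalization guarantee inherited from \cite{arjovsky} covers only linear models.

The question behind that work is the following. \emph{If we can minimize ordinary risks over a nonlinear class, can we solve IRM over it and obtain the causal predictor?} We show that we can, and we determine the price in environments.

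\begin{itemize}
\item A zero-sum game between a learner and the environments solves IRM to global optimality, up to any desired error, if the learner may randomize (Theorem~\ref{thm:game}).
\item With $O(d/\epsilon)$ random environments in general position, where $d$ is the logarithm of the size of the class, the learner's strategy concentrates near the causal predictor (Theorem~\ref{thm:ood}).
\item No algorithm making subexponentially many risk minimizations can use $o(d/\epsilon)$ environments, even on problems that exact IRM solves with two (Theorem~\ref{thm:lower}).
\item Both the ensemble game and the linear general position assumption of \cite{arjovsky} lead to intractable problems (Theorem~\ref{thm:hard}). This is why we change both.
\end{itemize}

Arjovsky et al.\ ask when invariances can be discovered from few environments \cite[Section 4.2]{arjovsky}. Our results show that the statistical and computational answers can be as far apart as $2$ and $d/\epsilon$.

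\section{Related Work}

\subsection{Guarantees for Invariant Prediction}

Invariant causal prediction \cite{peters} searches over subsets of the variables. Its nonparametric version in \cite{fair} has guarantees at the global solution of a nonconvex minimax problem. IRM has been analyzed for linear and polynomial models \cite{arjovsky,ahujasample}, and IRM or its practical penalty can fail in simple examples \cite{rosenfeld,kamath}. Convergent algorithms are known for structured linear problems \cite{lrg,ifm,isr,negdro}. Anchor regression \cite{anchor} penalizes variation of the mean residual, which is the simplest of the statistics we use. The number of random domains needed for low risk on further domains from the same source is studied in \cite{dwork}. We know of no earlier oracle-efficient guarantee for recovering the causal predictor from a general class.

On the negative side, finding an invariant set of variables across two environments is NP-hard \cite{gu}, and \cite{zhou} gives a conditional hardness result for removing spurious correlations. Theorem~\ref{thm:lower} is unconditional in the oracle model, and it locates the number of environments at which the difficulty disappears.

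\subsection{Calibration, Reductions, and Oracles}

The link between invariance and calibration in several environments is due to Wald et al.\ \cite{wald}. It was connected to multicalibration \cite{hebert} in \cite{wu}. Our dynamics follow the method of Freund and Schapire \cite{freund}, as used for fairness constraints \cite{agarwal} and multicalibration \cite{haghtalab}. Theorem~\ref{thm:game} applies that method to IRM, and our main contributions are Theorems~\ref{thm:ood} and~\ref{thm:lower}. The first uses offset complexities \cite{liang}. The second is in the spirit of the oracle lower bounds of \cite{hazan}, and it borrows ideas from the study of Rademacher sums \cite{montgomery} and random polytopes \cite{litvak}.

\section{Preliminaries}

\subsection{Games and Oracles}

A strategy profile is an \emph{$\epsilon$-Nash equilibrium} if no player gains more than $\epsilon$ by deviating alone. In the \emph{ensemble game} of \cite{ahuja}, a representation $\Phi$ is given. Each environment $e\in\{1,\dots,m\}$ picks a classifier $w^e\in\mathcal H_w$ and pays its own risk of the predictor $(\frac1m\sum_q w^q)\circ\Phi$.

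Let $\F$ be any class of at most $2^d$ functions $f:\mathcal X\to[0,1]$, such as the networks of one architecture whose weights occupy $d$ bits. A \emph{risk minimization oracle} receives points $x_i$ and loss functions $\ell_i$, and returns a minimizer of $\sum_i\ell_i(f(x_i))$ over $\F$. The losses need not be convex. A \emph{mixture} $\mu$ is a distribution on $\F$. Any quantity $L(f)$ is extended to mixtures by $L(\mu)=\E_{f\sim\mu}L(f)$.

\subsection{Invariant Risk Minimization}

An environment $e$ is a law $P^e$ of $(X,Y)$. Except in Theorem~\ref{thm:hard}, we take $Y\in[0,1]$, which includes binary labels. Let $R^e(f)=\E^e(Y-f(X))^2$ and $R=\frac1m\sum_eR^e$. IRM is the problem
\begin{equation}\label{eq:irm}
\min_{\Phi,w}R(w\circ\Phi)\quad\text{s.t.}\quad R^e(w\circ\Phi)\le R^e(\bar w\circ\Phi)\ \text{ for all }\bar w\text{ and all }e,
\end{equation}
where $\bar w$ ranges over all measurable classifiers. If $(\Phi,w)$ is feasible, then $w(\Phi(X))=\E^e[Y\mid\Phi(X)]$, so $f=w\circ\Phi$ satisfies
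\begin{equation}\label{eq:cal}
\E^e[Y\mid f(X)]=f(X)\quad\text{for all }e.
\end{equation}
Conversely, if \eqref{eq:cal} holds, then $\Phi=f$ with the identity classifier is feasible. We therefore call $f$ \emph{invariant} if it satisfies \eqref{eq:cal}.

\section{Zero-Sum Invariant Risk Minimization Games}

\subsection{Game-Theoretic Reformulation}

Fix an integer $K\ge1$, and let $h_j(v)=\max\{0,1-|Kv-j|\}$ for $j=0,\dots,K$. These functions sum to one on $[0,1]$. Define
\[
c^e_j(f)=\E^e\big[h_j(f(X))(Y-f(X))\big],\qquad \mis^e(\mu)=\sum_{j=0}^K|c_j^e(\mu)|.
\]
Every $c_j^e$ vanishes at an invariant predictor. Although $c_j^e$ is nonlinear in $f$, it is linear in $\mu$.

Given a target risk $r$, a learner chooses $f\in\F$ and an opponent chooses one of the payoffs
\begin{equation}\label{eq:pay}
g_0(f)=R(f)-r,\qquad g_{e,s}(f)=\sum_js_jc_j^e(f),\quad s\in\{\pm1\}^{K+1}.
\end{equation}
The learner pays that amount. A mixture holds every payoff below $\alpha$ exactly when its risk is below $r+\alpha$ and every $\mis^e$ is below $\alpha$. In this game an environment modifies the learner's loss function, whereas in the ensemble game it modifies the predictor.

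Algorithm~\ref{alg} lets the opponent run exponential weights while the learner best responds. The weights on the sign vectors $s$ factorize, which gives the closed forms shown. Hats denote averages over $n$ samples per environment.

\begin{algorithm}[ht]
\caption{Best Response Against Exponential Weights}\label{alg}
\begin{algorithmic}
\STATE Set $\alpha=1/K$, $T=\lceil2K^2\ln(1+m2^{K+1})\rceil$, and $t=r=G=C_j^e=0$.
\WHILE{$t<T$}
\STATE Set $q_0\propto\exp(\alpha G)$ and $q_e\propto\prod_j2\cosh(\alpha C_j^e)$, with $q_0+\sum_eq_e=1$.
\STATE Set $\psi^e=\sum_j\tanh(\alpha C_j^e)\,h_j$.
\STATE Call the oracle to find $f\in\F$ minimizing, up to error $\alpha$,
\STATE \qquad $L(f)=q_0(\hat R(f)-r)+\sum_eq_e\,\hat\E^e\big[\psi^e(f(X))(Y-f(X))\big]$.
\IF{$L(f)>2\alpha$}
\STATE Increase $r$ by $\alpha$. If $r>1$, stop and return any member of $\F$.
\ELSE
\STATE Increase $t$ by one and set $f_t=f$.
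\STATE Add $\hat R(f)-r$ to $G$, and add $\hat c_j^e(f)$ to each $C_j^e$.
\ENDIF
\ENDWHILE
\STATE Return the uniform mixture $\mu$ of $f_1,\dots,f_T$.
\end{algorithmic}
\end{algorithm}

\subsection{Equilibria and Optimal Invariant Predictors}

The output defines a randomized representation, which sets $\Phi(x)=j$ with probability $\E_{f\sim\mu}h_j(f(x))$. Its classifier is $w(j)=j/K$. All proofs are in the Appendix.

\begin{theorem}\label{thm:game}
Let $\mathsf{OPT}$ be the least value of $R$ over invariant members of $\F$, and suppose that one exists. Let $n\ge CK^2(d+K+\log(m/\delta))$, where $C$ is an absolute constant. Algorithm~\ref{alg} makes $O(K^3+K^2\log m)$ oracle calls, and with probability at least $1-\delta$,
\begin{equation}\label{eq:guar}
R(\mu)\le\mathsf{OPT}+6/K,\qquad\max_e\mis^e(\mu)\le4/K.
\end{equation}
On this event $R(w\circ\Phi)\le\mathsf{OPT}+7/K$, and $R^e(w\circ\Phi)\le R^e(\bar w\circ\Phi)+5/K$ for every environment $e$ and every classifier $\bar w$.
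\end{theorem}

\textbf{Significance of Theorem~\ref{thm:game}.} The guarantee covers both levels of \eqref{eq:irm} and requires no convexity of $\F$. On the learned representation, the profile $w^1=\dots=w^m=w$ is a $5/K$-Nash equilibrium of the ensemble game with unrestricted classifiers. When $X$ has no heavy atoms, hashing the input makes $\Phi$ deterministic, as we explain after the proof.

\subsection{Generalization to New Environments}

Invariance on the training environments does not by itself rule out spurious features, and mixing creates further ways to be invariant. We now show when these disappear.

Let $U$ be an unknown function of $X$, representing the causal features, and let the \emph{causal predictor} $f^*$ be a function of $U$. An environment is \emph{valid} if $\E^e[Y\mid U]=f^*(X)$. This permits covariate shift, effects of the label, confounded features, and nonlinear scrambling of all of them.

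\begin{assumption}\label{as:valid}
We have $f^*\in\F$, and the training environments are independent draws from a distribution $\Q$ on valid environments.
\end{assumption}

Write $\bar P$ for the average environment under $\Q$, with expectation $\bar\E$, risk $\bar R$ and $L^2$ norm $\|\cdot\|$. Our measure of error is
\[
\err(f)=\|f-f^*\|^2.
\]
It controls out-of-distribution risk in both directions. In every environment with $P^e_X\le\Gamma\bar P_X$, however the spurious correlations have changed, $|R^e(f)-R^e(f^*)|\le2\sqrt{\Gamma\,\err(f)}$. In the valid environment with $X\sim\bar P_X$ and $\E[Y\mid X]=f^*(X)$, the excess risk of $f$ equals $\err(f)$.

A \emph{probe} consists of independent environments $e,e'\sim\Q$ and a $1$-Lipschitz function $\psi:[0,1]\to[-1,1]$. The function may be random and may depend on $e,e'$. The probe measures
\[
\Delta(f)=\E^e\big[\psi(f(X))(Y-f(X))\big]-\E^{e'}\big[\psi(f(X))(Y-f(X))\big].
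\]
The choice $\psi=1$ compares mean residuals, and $\psi(v)=v$ compares the gradients penalized in \cite{arjovsky}.

\begin{assumption}[General position for mixtures]\label{as:gp}
There are a probe and constants $\tau>0$, $\kappa\ge1$ such that
\begin{itemize}
\item[(i)] $\E\cosh(t\Delta(f)/\tau)\le\exp(t^2\err(f))$ for all $f\in\F$ and $t\in[0,1]$;
\item[(ii)] $\err(\mu)\le\kappa\big([\bar R(\mu)-\bar R(f^*)]_++\E|\Delta(\mu)|/\tau\big)$ for all mixtures $\mu$.
\end{itemize}
\end{assumption}

Part (i) only sets the scale of the shifts. It always holds with $\tau=4$, because $|\Delta(f)|\le2\E^e|f-f^*|+2\E^{e'}|f-f^*|$ and $\cosh x\le1+x^2$ on $[-1,1]$. Part (ii) says that a mixture far from $f^*$ is either less accurate than $f^*$ or behaves differently in two random environments. The algorithm need not know the probe.

Both sparse and dense random interventions satisfy this assumption, whatever the class and whatever the map from $X$ to $U$.

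\begin{proposition}\label{prop}
Assumption~\ref{as:gp} holds for every class $\F$ in each of the following cases.
\begin{itemize}
\item[(a)] \textbf{Local interventions.} Let $P^e=(1-\theta)B^e+\theta D_{x_e}$ with $\theta\in(0,1]$. Here the $B^e$ are random valid environments with a common marginal $P_X$, the point $x_e$ has law $P_X$, and $D_x$ is a valid environment in which $X=x$. Then $\tau=2\theta$ and $\kappa=4$.
\item[(b)] \textbf{Random spurious mechanisms.} Let $P$ be valid on a set $\mathcal X\times\{0,1\}$ of size $N$, with all masses in $[1/(\Lambda N),\Lambda/N]$. Let $P^e=P\cdot\big(1+\frac14(\zeta-\E_P[\zeta\mid U,Y])\big)$, where the $\zeta(x,y)$ are independent uniform signs. Then $\tau=\sqrt{\Lambda/N}$ and $\kappa=4\Lambda^3$.
\end{itemize}
\end{proposition}

\begin{theorem}\label{thm:ood}
Suppose that Assumptions~\ref{as:valid} and~\ref{as:gp} hold and $m\ge2$. Run Algorithm~\ref{alg} with $n$ as in Theorem~\ref{thm:game}, and draw one predictor $\hat f\in\F$ from its output. Then
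\[
\E\,\err(\hat f)\le\frac{128\,\kappa^2d}{m}+\frac{\kappa(12+20/\tau)}{K}+\delta .
\]
Thus $m=O(\kappa^2d/\epsilon)$ environments give expected error at most $\epsilon$, with a number of samples and oracle calls polynomial in $d$, $\kappa$, $1/\tau$ and $1/\epsilon$.
\end{theorem}

\textbf{Significance of Theorem~\ref{thm:ood}.}
\begin{itemize}
\item Theorem 9 of \cite{arjovsky} uses a number of environments linear in the dimension of a linear model. Theorem~\ref{thm:ood} is an approximate counterpart for arbitrary classes, and it comes with an algorithm.
\item The relaxation to mixtures becomes tight. The output is a single member of $\F$.
\item Pooling the data does not achieve this. In Proposition~\ref{prop}(b) we have $\bar P=P$, so the spurious correlations survive any amount of pooling.
\item Weak shifts, meaning small $\tau$, cost samples and oracle calls but no extra environments.
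\end{itemize}

\subsection{Optimality of the Number of Environments}

A nonlinear representation takes many values, and invariance imposes a constraint at each of them. Two environments can therefore single out one member of a very large class. The next theorem shows that risk minimization cannot in general use this information.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0>0$ and $d_0$ such that the following holds for all integers $d\ge d_0$, all $0<\epsilon\le2^{-12}$ and all $\theta\in(0,\frac12]$. There is a random problem $(\F,f^*,\Q)$, with $|\F|\le2^d$ and an exact oracle, that has three properties.
\begin{itemize}
\item[(a)] Assumptions~\ref{as:valid} and~\ref{as:gp} hold with $\kappa=4$ and $\tau=2\theta$.
\item[(b)] With probability at least $1-\exp(-d)$, the first two environments identify $f^*$ with a margin. For every other $f\in\F$ and every classifier $w$,
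\[
\max_{e\in\{1,2\}}\Big[R^e(w\circ f)-\min_{\bar w}R^e(\bar w\circ f)\Big]\ge\epsilon/2.
\]
\item[(c)] Suppose an algorithm receives the exact laws of $m\le c_0d/\epsilon$ environments and accesses $\F$ through at most $2^{d/400}$ oracle calls. Then its output has $\err>\epsilon$ with probability at least $3/4$. This holds with unlimited computation, and for outputs that are randomized or lie outside $\F$.
\end{itemize}
For $\theta=0$, parts (b) and (c) hold with no upper bound on $m$.
\end{theorem}

\textbf{Significance of Theorem~\ref{thm:lower}.} For $\kappa=4$ and fixed $\tau\le1$, Theorems~\ref{thm:ood} and~\ref{thm:lower} show that oracle-efficient learning needs $\Theta(d/\epsilon)$ environments in the worst case. Algorithm~\ref{alg} attains this order. The case $\theta=0$ shows that identifiability among pure predictors cannot replace Assumption~\ref{as:gp}.

The lower bound covers adaptive reweighting, boosting, and every game in which the representation is chosen from $\F$ by best response to fixed classifiers. In particular, it covers the variable-representation scheme of \cite{ahuja} with exact best responses. It does not cover stronger oracles, such as one that minimizes a penalty that is not a sum over examples, or one that optimizes an unrestricted classifier jointly with the representation.

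\subsection{Hardness of the Original Formulations}

We finish with two results that use no oracle. Both concern linear least squares with real labels.

Theorem 3 of \cite{ahuja} guarantees a pure equilibrium when $\mathcal H_w$ is a compact convex set of linear classifiers. Theorem 9 of \cite{arjovsky} concerns the model $Y=\gamma^\top Z_1+\varepsilon$, where $Z_1$ is a linear function of $X\in\mathbb R^D$, and $\varepsilon$ is centered and independent of $Z_1$. It shows that invariant representations of rank $r$ generalize under \emph{linear general position of degree $r$}. This means that $m>D-r+D/r$ and
\[
\dim\mathrm{span}\big\{\E^e[XX^\top]x-\E^e[X\varepsilon]\big\}_{e\le m}>D-r\quad\text{for all }x\ne0.
\]

\begin{theorem}\label{thm:hard}
\begin{itemize}
\item[(a)] Finding a pure $10^{-5}/D$-Nash equilibrium of the ensemble game is PPAD-hard. This holds for two environments, $\Phi$ the identity, $\mathcal H_w=[0,1]^D$, and integer data of size $O(D)$.
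\item[(b)] Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds the coefficients of the causal predictor to $\ell_\infty$ error below $1/2$ under linear general position of degree $\dim Z_1$. This holds for Gaussian environments with exactly known covariances.
\end{itemize}
\end{theorem}

\textbf{Significance of Theorem~\ref{thm:hard}.} It is noted in \cite{ahuja} that no method is known to compute an equilibrium of the ensemble game. By part (a), no polynomial-time method exists unless $\mathrm{PPAD}=\mathrm{FP}$. Part (b) complements \cite{gu} by showing that hardness persists for linear representations under the diversity assumption of IRM itself.

\section{The Colored Benchmarks}

The four benchmarks in \cite{ahuja} share one design. A clean image determines a class, which is flipped with probability $0.25$ to give $Y$. A color or patch then reports $Y$, with error $0.2$ in the first environment and $0.1$ in the second. We assume that the final image determines the clean class, so that $f^*\in\{\frac14,\frac34\}$ is a function of it. The experiments in \cite{ahuja} stop at a selected phase of an oscillation. Algorithm~\ref{alg} needs no such rule.

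\begin{corollary}\label{cor}
On these two environments, let $\F$ be any class containing $f^*$, and take $n$ as in Theorem~\ref{thm:game}. Then Algorithm~\ref{alg} returns $\mu$ with $\err(\mu)\le216/K$ with probability at least $1-\delta$.
\end{corollary}

\section{Conclusion}

IRM can be solved by a game whose moves are risk minimizations. For random environments in general position, that game recovers the causal predictor from an arbitrary finite class, and no reduction to risk minimization does so with a smaller order of environments. The oracle is an idealization of training, and it can itself be intractable for neural networks. We have not determined the optimal dependence on $\kappa$. Our lower bound also uses a constructed class, so particular architectures may allow efficient learning from fewer environments.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:game}}

Each oracle call increases $t$ or $r$, so there are at most $T+K+1$ calls. The opponent has $J=1+m2^{K+1}$ actions. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all the payoffs \eqref{eq:pay} are estimated within $\alpha$ for all $f\in\F$. We work on this event.

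Summing over $s$ shows that $L(f)$ is the expected empirical payoff under a particular mixed strategy of the opponent. That strategy gives each action a weight proportional to $\exp(\alpha\times\text{its cumulative payoff in accepted rounds})$.

Let $f^\circ$ be an invariant predictor attaining $\mathsf{OPT}$. Then $\hat g_{e,s}(f^\circ)\le\alpha$ for all $e,s$. If $r\ge\hat R(f^\circ)$, it follows that $L(f^\circ)\le\alpha$, and the oracle's answer is accepted. Hence $r\le\hat R(f^\circ)+\alpha$ throughout. Since $r$ is a multiple of $1/K$ and $\hat R(f^\circ)\le1$, it never exceeds $1$.

All payoffs lie in $[-1,1]$, so exponential weights has average regret at most $\ln J/(\alpha T)+\alpha/2\le\alpha$. Accepted rounds have $L\le2\alpha$. Therefore every action has average empirical payoff at most $3\alpha$. The actions $(e,s)$ give $\mis^e(\mu)\le4\alpha$, and action $0$ gives
\[
R(\mu)\le\hat R(\mu)+\alpha\le\hat R(f^\circ)+5\alpha\le\mathsf{OPT}+6\alpha.
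\]

Given $f$ and $X$, the prediction $w(\Phi(X))$ has mean $f(X)$ and variance at most $\alpha^2/4$. This proves the bound on $R(w\circ\Phi)$. Finally, the gain from changing the classifier in environment $e$ is at most
\[
\sum_jP^e(\Phi=j)\Big(\E^e[Y\mid\Phi=j]-\frac jK\Big)^2
\le\sum_j\Big|\E^e\Big[\mathbf 1_{\Phi=j}\Big(Y-\frac jK\Big)\Big]\Big|
\le\mis^e(\mu)+\alpha.
\]
The last step uses $|v-j/K|\le\alpha$ whenever $h_j(v)>0$. \qed

\medskip
\textbf{Removing the randomness.} We use the hashing idea of \cite{cotter}. Partition $\mathcal X$ into finitely many cells $A$ with $\sum_AP^e(A)^2\le\beta$ for every $e$. Give each cell its own copy of the random seed of $\Phi$, with the copies pairwise independent, and fix them. As functions of the seeds, the quantities $R^e(w\circ\Phi)$ and $\E^e[\mathbf 1_{\Phi=j}(Y-j/K)]$ have their former values as means and have variance at most $\beta$. If $\beta\le\delta/(CmK^5)$, Chebyshev's inequality shows that all of them move by at most $\alpha/(K+1)$ with probability at least $1-\delta$. The two bounds on $w\circ\Phi$ then worsen by at most $1/K$.

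\subsection{Proof of Proposition~\ref{prop}}

Take $\psi=1$. For a mixture $\mu$, let $g=f^*-\E_{f\sim\mu}f$. Validity gives $\Delta(\mu)=\E^eg-\E^{e'}g$. Expanding the square gives
\[
\err(\mu)=\bar R(\mu)-\bar R(f^*)-2\bar\E[(Y-f^*)g].
\]
For part (ii) it therefore suffices to show that $2|\bar\E[(Y-f^*)g]|\le\kappa\E|\Delta(\mu)|/\tau$.

\textbf{Case (a).} Here $\bar P_X=P_X$ and $\Delta(\mu)/\tau=(g(x_e)-g(x_{e'}))/2$. This is bounded by $1$ and has second moment at most $\|g\|^2$, which gives (i). Since $\bar\E[Y-f^*]=0$,
\[
|\bar\E[(Y-f^*)g]|\le\bar\E|g-\bar\E g|\le\E|g(x_e)-g(x_{e'})|=2\E|\Delta(\mu)|/\tau.
\]

\textbf{Case (b).} The perturbation preserves the law of $(U,Y)$, so $P^e$ is valid, and $\bar P=P$. Let $\tilde g=g-\bar\E[g\mid U,Y]$. Then
\[
\Delta(\mu)=\tfrac14\sum_{x,y}P(x,y)\,\tilde g(x,y)\,\big(\zeta(x,y)-\zeta'(x,y)\big).
\]
This Rademacher sum has variance between $\|\tilde g\|^2/(8\Lambda N)$ and $\Lambda\|\tilde g\|^2/(8N)$. The upper bound gives (i). The lower bound and Khintchine's inequality give $\E|\Delta(\mu)|\ge\tau\|\tilde g\|/(4\Lambda)$.

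Put $m_y(U)=\bar\E[g\mid U,Y=y]$. Then $m_1(U)-m_0(U)=\tilde g(X,0)-\tilde g(X,1)$. Since $P(y\mid x)\ge1/(2\Lambda^2)$,
\[
|\bar\E[(Y-f^*)g]|=\big|\bar\E[f^*(1-f^*)(m_1-m_0)]\big|
\le\tfrac14\bar\E\big[|\tilde g(X,0)|+|\tilde g(X,1)|\big]\le\tfrac12\Lambda^2\|\tilde g\|.
\]
This gives (ii) with $\kappa=4\Lambda^3$. \qed

\subsection{Proof of Theorem~\ref{thm:ood}}

We use two standard facts. First, if $t>0$ and $\E\exp(tV_f)\le1$ for each $f\in\F$, then Jensen's inequality gives $\E\max_fV_f\le d/t$. Second, for independent uniform signs $s_i$ and bounded functions $b,a_1,a_2,\dots$ of $\mu$, the contraction inequality of \cite{meir} states that
\[
\E\sup_\mu\Big[b(\mu)+\sum_is_i|a_i(\mu)|\Big]\le\E\sup_\mu\Big[b(\mu)+\sum_is_ia_i(\mu)\Big].
\]

Group the training environments into $m'=\lfloor m/2\rfloor\ge m/3$ pairs. For the analysis only, draw a probe function for each pair. This gives independent copies $\Delta_1,\dots,\Delta_{m'}$ of $\Delta$. Let $\lambda=1/(4\kappa)$, and define
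\begin{align*}
A&=\max_{f\in\F}\Big[\bar R(f)-\bar R(f^*)-\big(R(f)-R(f^*)\big)-\lambda\,\err(f)\Big],\\
B&=\sup_\mu\Big[\frac{\E|\Delta(\mu)|}\tau-\frac1{m'}\sum_i\frac{|\Delta_i(\mu)|}\tau-\lambda\,\err(\mu)\Big].
\end{align*}
Both are nonnegative, because the brackets vanish at $f^*$.

\textbf{Bounding $A$.} The variable $Z_e=R^e(f)-R^e(f^*)$ satisfies $|Z_e|\le1$ and $|Z_e|\le2\E^e|f-f^*|$. Hence $\E Z_e^2\le4\,\err(f)$. Using $\exp(x)\le1+x+x^2$ for $|x|\le1$, we get
\[
\E\exp\big(t(\E Z_e-Z_e)\big)\le\exp\big(4t^2\err(f)\big)\quad\text{for }0\le t\le\tfrac12.
\]
Take $t=\lambda/4$ and multiply over the $m$ environments. The first fact gives $\E A\le4d/(\lambda m)$.

\textbf{Bounding $B$.} Symmetrization followed by contraction gives
\[
\E B\le2\,\E\sup_\mu\Big[\frac1{m'}\sum_i\frac{s_i\Delta_i(\mu)}\tau-\frac\lambda2\err(\mu)\Big].
\]
The bracket is now linear in $\mu$, so the supremum is attained at some $f\in\F$. Assumption~\ref{as:gp}(i) with $t=\lambda/2$ gives
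\[
\E\exp\Big(t\sum_i\big[s_i\Delta_i(f)/\tau-\tfrac\lambda2\err(f)\big]\Big)\le1.
\]
By the first fact, $\E B\le4d/(\lambda m')$. Altogether, $\E(A+B)\le16d/(\lambda m)=64\kappa d/m$.

\textbf{Conclusion.} The predictor $f^*$ is invariant, so $\mathsf{OPT}\le R(f^*)$. Suppose that \eqref{eq:guar} holds. Every probe function $\psi$ is uniformly within $\alpha=1/K$ of $\sum_j\psi(j/K)h_j$. Hence $|\Delta_i(\mu)|\le2(4\alpha+\alpha)=10\alpha$ for all $i$. Assumption~\ref{as:gp}(ii) now gives
\[
\err(\mu)\le\kappa\big(6\alpha+A+10\alpha/\tau+B+2\lambda\,\err(\mu)\big).
\]
Since $2\kappa\lambda=\frac12$, we obtain $\err(\mu)\le\kappa\alpha(12+20/\tau)+2\kappa(A+B)$. If \eqref{eq:guar} fails, which has probability at most $\delta$, the error is at most $1$. Taking expectations completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We index predictors by sign vectors. Invariance will require the signs to agree in pairs, while the oracle maximizes a linear function of the signs. The following lemma shows that no linear function reliably favors paired signs over independent ones.

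\begin{lemma}\label{lem}
Let $r\ge1$ and $M\ge3r$, and let $\sigma$ be uniform on $\{\pm1\}^M$. Let $\sigma^*\in\{\pm1\}^M$ be a random vector with $\Pr(\langle a,\sigma^*\rangle>s\|a\|_2)\le\exp(-s^2/4)$ for all $a$ and all $s>0$. For every $c\in\mathbb R^M$ there is a threshold $t$ such that
\[
\Pr(\langle c,\sigma\rangle\ge t)\ge2^{-6r},\qquad\Pr(\langle c,\sigma^*\rangle>t)\le2\exp(-r/16).
\]
\end{lemma}

\begin{proof}
The hypotheses are unchanged by permuting coordinates and flipping signs, so assume $c_1\ge c_2\ge\dots\ge0$. Set
\[
H=\sum_{k\le2r}c_k,\qquad V^2=\sum_{k>3r}c_k^2,\qquad t=H+\tfrac12\sqrt r\,V.
\]

Split the indices above $2r$ into $r$ groups by residue modulo $r$. The $j$th coefficient of each group is at least every coefficient in the $j$th block of $r$ indices above $3r$. Hence each group has squared norm at least $V^2/r$. A Rademacher sum $S$ satisfies $\E S^4\le3(\E S^2)^2$. By the Paley--Zygmund inequality and symmetry, $S\ge\frac12(\E S^2)^{1/2}$ with probability at least $3/32$. Require this of all $r$ groups, and require the first $2r$ signs to be positive. This has probability at least $(3/32)^r4^{-r}\ge2^{-6r}$ and implies $\langle c,\sigma\rangle\ge t$.

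Except with probability $\exp(-r/12)$, at most $2r$ of the first $3r$ signs of $\sigma^*$ are positive. In that case $\sum_{k\le3r}c_k\sigma^*_k\le H$. The remaining sum exceeds $\frac12\sqrt r\,V$ with probability at most $\exp(-r/16)$.
\end{proof}

\textbf{The class.} Let $N=64d$ and $p=4096\epsilon$. The domain consists of a point $x_0$ of mass $1-p$ and $N$ blocks of mass $p/N$ each. Block $i$ consists of eight equally likely points $(i,j,a,b)$ with $j,a,b\in\{\pm1\}$. Call this law $P_X$. Fix distinct numbers $\rho_i\in[\frac18,\frac14]$. For $\sigma=(\sigma_{i,j})\in\{\pm1\}^{2N}$, let $f_\sigma(x_0)=\frac12$ and
\[
f_\sigma(i,j,a,b)=\begin{cases}(1+\rho_ia)/2&\text{if }\sigma_{i,j}=1,\\(1+\rho_ib)/2&\text{if }\sigma_{i,j}=-1.\end{cases}
\]
Draw independent uniform signs $\xi_1,\dots,\xi_N$, set $\sigma^*_{i,j}=\xi_i$, and let $f^*=f_{\sigma^*}$ and $U=f^*(X)$. Thus $\xi_i$ decides whether $a$ or $b$ is causal in block $i$.

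The class $\F$ consists of $f^*$ and $2^d-1$ \emph{decoys} $f_\sigma$ with independent uniform $\sigma$. The oracle breaks ties in a fixed order in which $f^*$ comes last. Each value $f_\sigma(x)$ depends on at most one coordinate of $\sigma$. Every oracle call therefore maximizes some linear function $\langle c,\sigma\rangle$ over the class.

\textbf{The environments.} Labels are binary. For each $e$, draw independent uniform signs $z^e_1,\dots,z^e_N$. Let $B^e$ have marginal $P_X$, a fair label at $x_0$, and
\[
\E_{B^e}[2Y-1\mid i,j,a,b]=\rho_i(a+b)+\tfrac18z_i^e\,j\,(a-b).
\]
The right side lies in $[-\frac12,\frac12]$. Its mean given $(i,a)$ is $\rho_ia$, and its mean given $(i,b)$ is $\rho_ib$. So $B^e$ is valid for every $\xi$. Let $P^e=(1-\theta)B^e+\theta D_{x_e}$, with $x_e\sim P_X$ drawn independently. Proposition~\ref{prop}(a) proves part (a).

\textbf{Part (b).} Fix a decoy $f_\sigma$. Call block $i$ \emph{exposing} if $\sigma_{i,1}\ne\sigma_{i,-1}$ and $z_i^1\ne z_i^2$. The number of exposing blocks is binomial with parameters $N$ and $\frac14$. It is below $N/8$ with probability at most $\exp(-N/32)=\exp(-2d)$. Hence, with probability at least $1-\exp(-d)$, every decoy has at least $N/8-2\ge N/16$ exposing blocks that contain neither $x_1$ nor $x_2$.

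Such a block consists of the two level sets $\{f_\sigma=(1+\rho_it)/2\}$ with $t=\pm1$. On each, the conditional mean of $2Y-1$ in environment $e\in\{1,2\}$ is $\rho_it+\sigma_{i,1}z_i^et/8$. The two conditional means of $Y$ thus differ by $\frac18$, and the squared distances of any prediction to them sum to at least $\frac1{128}$. The block has mass $(1-\theta)p/N\ge p/(2N)$ in both environments. The two excess risks in part (b) therefore sum to at least $\frac N{16}\cdot\frac p{2N}\cdot\frac1{128}=\epsilon$.

\textbf{Part (c).} Let $I$ be the set of blocks containing some $x_e$. The training laws depend on $\xi$ only through $\xi_I$. Take $c_0=1/(80\cdot4096)$. Then $\E|I|\le pm\le d/80$, so $|I|\le d/8$ with probability at least $0.9$. If $\theta=0$, take $I=\emptyset$ for any $m$.

By Sauer's lemma, halfspaces cut out at most $2^{(2N+1)^2}$ subsets of $\{\pm1\}^{2N}$. A subset of uniform measure at least $2^{-d/2}$ contains no decoy with probability at most $\exp(-(2^d-1)2^{-d/2})$. So, with probability $1-o(1)$ as $d\to\infty$, \emph{every} halfspace of measure at least $2^{-d/2}$ contains a decoy.

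Fix the decoys, the $z^e$, the $x_e$, $\xi_I$ and the algorithm's coins, and suppose that both of the events above hold. The signs $\xi_i$ with $i\notin I$ are still independent and uniform. Simulate the algorithm with an oracle for the decoys alone, allowing at most $2^{d/400}$ calls. The queries and output of this simulation do not depend on those signs.

Let $c$ be one of the simulated queries, and let $t_0$ be the contribution of the blocks in $I$ to $\langle c,\sigma^*\rangle$. Apply Lemma~\ref{lem} to the other coordinates with $r=\lfloor d/24\rfloor$, and let $t$ be the resulting threshold. The hypothesis on $\sigma^*$ follows from Hoeffding's inequality, since $\sum_i(a_{i,1}+a_{i,-1})^2\le2\|a\|_2^2$.

A uniform $\sigma$ agrees with $\sigma^*$ on the blocks in $I$ with probability $4^{-|I|}$. The halfspace $\{\langle c,\sigma\rangle\ge t_0+t\}$ therefore has measure at least $4^{-|I|}2^{-6r}\ge2^{-d/2}$, and it contains a decoy. Hence $f^*$ strictly beats every decoy on this query with probability at most $2\exp(-r/16)$. By a union bound, the real run differs from the simulation with probability at most $2^{d/400}\cdot2\exp(-r/16)=o(1)$.

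It remains to bound the error of the simulated output $\hat f$. If it is randomized, replace it by its mean, which does not increase the error. On a block $i\notin I$, the two candidates for $f^*$ differ by $\rho_i\ge\frac18$ on a set of mass $p/(2N)$. Their squared distance is at least $p/(128N)$. So one of them has squared distance at least $p/(512N)$ from $\hat f$ on that block. The sign $\xi_i$ selects such a candidate with probability at least $\frac12$, independently over blocks. With probability $1-o(1)$ this happens on at least $N/4$ blocks, and then $\err(\hat f)\ge p/2048=2\epsilon$. The exceptional events have total probability at most $0.1+o(1)$, which is below $\frac14$ for large $d$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

\textbf{Part (a).} We reduce from \textsc{Pure-Circuit}, which is PPAD-complete \cite{deligkas}. An instance has $k$ variables, each the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ subject to two rules.
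\begin{itemize}
\item A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$, and both equal the input if the input is in $\{0,1\}$.
\end{itemize}

Define an affine map $x\mapsto Ax+b$ on $\mathbb R^k$ as follows. The output of a NOR gate with inputs $u,v$ gets $2-3x_u-3x_v$. The outputs of a PURIFY gate with input $u$ get $4x_u-1$ and $4x_u-2$. Let $\clip$ denote projection onto $[0,1]^k$. Suppose that $x\in[0,1]^k$ and $\|x-\clip(Ax+b)\|_\infty\le0.1$. Read coordinates at most $0.1$ as $0$, coordinates at least $0.9$ as $1$, and the rest as $\bot$. This assignment satisfies both rules.

Let $D=2k$. Write $w^1=(x,x')$ and $w^2=(y',y)$, and put $(s_1,s_2)=w^1+w^2$. Define
\begin{align*}
D\,R^1&=\|s_1-As_2-b\|_2^2+\|s_2+100k\mathbf 1\|_2^2,\\
D\,R^2&=\|s_2-s_1\|_2^2+\|s_1+100k\mathbf 1\|_2^2.
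\end{align*}
Each $R^e$ is the mean squared error of $(w^1+w^2)/2$ on $D$ labeled integer points.

Rows of $A$ have $\ell_1$ norm at most $6$, so $\|s_1-As_2-b\|_\infty\le16$ on the action sets. Columns have $\ell_1$ norm at most $6k$. Hence each partial derivative of $DR^1$ in $x'$ is at least $2(100k-96k)\ge1$. Likewise, each partial derivative of $DR^2$ in $y'$ is at least $1$.

Consider an $\eta/D$-equilibrium with $\eta=10^{-5}$. The deviations $x'\to0$ and $y'\to0$ show that $\|x'\|_1\le\eta$ and $\|y'\|_1\le\eta$. The best deviations in $x$ and in $y$ show that
\[
\|x-\clip(As_2+b-y')\|_2^2\le\eta,\qquad\|y-\clip(x+y'-x')\|_2^2\le\eta.
\]
The second inequality gives $\|s_2-x\|_\infty\le3\sqrt\eta$. The first then gives $\|x-\clip(Ax+b)\|_\infty\le20\sqrt\eta<0.1$.

\textbf{Part (b).} Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds the satisfying assignment of a circuit that has exactly one \cite{valiant}. Take such a circuit, made of NAND gates, with wires $v_1,\dots,v_k$. Let $D=2k+1$, and consider these equations in $v=(v_0,\dots,v_{2k})$:
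\begin{itemize}
\item[(E1)] $v_0v_i=v_i$ for $0\le i\le k$;
\item[(E2)] $2v_0v_i=v_i$ for $k<i\le2k$;
\item[(E3)] $v_i^2=v_i$ for each wire, $v_iv_j=v_0-v_l$ for each gate with inputs $i,j$ and output $l$, and $v_l=v_0$ for the output wire $l$.
\end{itemize}
There is exactly one solution $v^*$ with $v_0^*=1$. It lists the wire values and has $v^*_i=0$ for $i>k$.

Write each equation as $v^\top Av=b^\top v$, with $A$ symmetric and $\|A\|\le1$. We build centered Gaussian environments with $\Sigma_e=\E^e[XX^\top]$, $u_e=\E^e[XY]$, and a sufficiently large variance of $Y$. A base environment has $\Sigma=\mathrm{Id}$ and $u=u_0$, the indicator vector of $\{0,\dots,k\}$. Each equation contributes an environment with $\Sigma=\mathrm{Id}+A/4$ and $u=u_0+b/4$. Let
\[
\mathcal N(v)=\{\phi:\phi^\top(\Sigma_ev-u_e)=0\text{ for all }e\}.
\]
Thus $\phi\in\mathcal N(v)$ exactly when $\phi^\top(v-u_0)=0$ and $\phi^\top(Av-b)=0$ for every equation. For (E1) and (E2), these conditions read
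\begin{equation}\label{eq:polar}
\phi_0v_i=(2-v_0)\phi_i\quad(0\le i\le k),\qquad\phi_0v_i=(1-v_0)\phi_i\quad(i>k).
\end{equation}

The space $\mathcal N(v^*)$ contains $v^*$ and the last $k$ coordinate vectors. Hence $Z_1=(X^\top v^*,X_{k+1},\dots,X_{2k})$ is uncorrelated with $\varepsilon=Y-X^\top v^*$, and so independent of it, in every environment. Moreover, $X$ is an invertible linear function of $Z_1$ and $(X_1,\dots,X_k)$. This is the linear model of \cite{arjovsky}, with $r=\dim Z_1=k+1$ and causal coefficients $v^*$.

It remains to check general position. Suppose some $\phi\in\mathcal N(v)$ has $\phi_0\ne0$. Then \eqref{eq:polar} gives $v_0=1$, $\phi_i=\phi_0v_i$ for $i\le k$, and $v_i=0$ for $i>k$. The remaining conditions then say that $v$ satisfies (E3), so $v=v^*$. For $v\ne v^*$, every $\phi\in\mathcal N(v)$ therefore has $\phi_0=0$. Since $v_0$ cannot equal both $1$ and $2$, \eqref{eq:polar} gives $\dim\mathcal N(v)\le k$.

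With $x=v-v^*$ we have $\Sigma_ex-\E^e[X\varepsilon]=\Sigma_ev-u_e$. For $x\ne0$, these vectors thus span a space of dimension at least $D-k>D-r$. Finally, $m\ge2k+2>D-r+D/r$. Rounding any estimate of $v^*$ with error below $\frac12$ gives the satisfying assignment. \qed

\subsection{Proof of Corollary~\ref{cor}}

Encode the label, clean class and color as $y,u,c\in\{\pm1\}$. Let $\tilde\E$ denote expectation when $c$ is an independent fair sign. The two environments have densities $1+0.6cy$ and $1+0.8cy$ relative to this law, and their average has density $1+0.7cy$. Under $\tilde\E$, the mean of $y$ given the clean image and $c$ is $u/2$.

Put $g=2(f-f^*)$, so that $2f-1=u/2+g$. Let $\Delta$ compare the second environment with the first, using $\psi(v)=v-\frac12$. Expanding the definitions gives
\begin{align*}
4\,\err(f)&=\tilde\E[(1+0.35cu)g^2],\\
4\big(R(f)-R(f^*)\big)&=4\,\err(f)-1.05\,\tilde\E[cg],\\
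40\,\Delta(f)&=\tilde\E[cg]-\tilde\E[cug^2].
\end{align*}
Eliminating $\tilde\E[cg]$, we find
\[
4\big(R(f)-R(f^*)\big)+42\,\Delta(f)=\tilde\E[(1-0.7cu)g^2]\ge\tfrac89\,\err(f),
\]
because $1-0.7cu\ge\frac29(1+0.35cu)$. Average this over $f\sim\mu$. The function $\psi$ equals $\sum_j\psi(j/K)h_j$ and is bounded by $\frac12$, so \eqref{eq:guar} gives $|\Delta(\mu)|\le4/K$. It also gives $R(\mu)-R(f^*)\le6/K$. Hence $\err(\mu)\le\frac98(24+168)/K=216/K$. \qed

\end{document}
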